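# Local M-estimation for integrated diffusions with unknown symmetric Lévy noise

Claude

*Autonomous unpublished manuscript*

**Abstract**

We construct local M-estimators of the drift and diffusion functions of an integrated process observed at high frequency. The noise may be any symmetric Lévy process with lower scaling index greater than one. This includes Brownian motion with or without symmetric jumps, and stable or tempered stable noise of index above one. The scores are smooth, monotone and bounded. At points of positive occupation density, and under explicit bandwidth conditions, the studentized estimators are asymptotically standard normal. This holds on a fixed time interval, and for ergodic processes under additional sampling conditions. The law of the noise is needed only to fix a multiplicative constant in the diffusion function. No stationarity, mixing or moment assumption is made. A lower bound at Ornstein–Uhlenbeck models matches the drift rate for every admissible noise. With the customary response, Huber-type drift estimation is inconsistent even for Brownian noise wherever the diffusion function has nonzero slope. A signed sum of six differences removes this bias for all noise laws at once.

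*Keywords:* Integrated diffusion process, Lévy noise, local polynomial estimator, M-estimation, robust estimation.

*2020 MSC:* 62G35, 62G20, 62M05.

## 1. Introduction

The model of this paper is

$$dY_t=X_t\,dt,\qquad dX_t=\mu(X_t)\,dt+\sigma(X_{t-})\,dZ_t, \tag{1.1}$$

where $Z$ is a symmetric Lévy process. Only the positions $Y_{i\Delta}$, $0\le i\le n$, are recorded, and $\Delta\to0$. The functions $\mu$ and $\sigma$ are to be estimated at a point $x_0$. A Brownian $Z$ gives the classical integrated diffusion.

Least squares methods for the classical model are well developed. Kernel estimators were treated in [13], local linear estimators in [22], and penalized estimators in [4], with an extension to jumps in [6]. The parametric information bound for $\sigma$ is due to [7]. Least squares is less suitable for heavy-tailed noise. For a directly observed $X$ with stable noise, the estimators of [11, 19] need $n\Delta\to\infty$ and have non-Gaussian limits.

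Wang and Tang [23] brought the local M-estimator of [5] to integrated diffusions. They state consistency and asymptotic normality for Brownian noise under stationarity, mixing and moment conditions. Song and Wang [20] state similar results for stationary integrated jump-diffusions with all moments finite. Both papers assume that the score is nearly centred. This is a real difficulty, because a state-dependent $\sigma$ skews the increments. For Brownian noise, the effect of this skewness on a bounded score is as large as the effect of the drift (Proposition 3.1).

The closest results for pure-jump noise concern parametric models with $X$ observed directly. For locally $\alpha$-stable noise, [3, 12] obtain the drift rate $\sqrt n\Delta^{1-1/\alpha}$. Kulyk and Masuda [10] reach it by least absolute deviations without knowing $\alpha<2$. They bound the effect of a varying $\sigma$, and require $n\Delta^{2\delta}\to0$ for some $\delta<1/\alpha$.

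Here the leading effect is cancelled exactly, by one choice of response that works for every score and every symmetric noise. This gives limit theorems of the type stated in [23], for modified estimators, with the following gains.

* The centring of the score is proved, and no stationarity, mixing or moments are needed.
* The noise law is unknown and need not be attracted to a stable law. Self-normalization gives the same standard normal limit for all laws satisfying (A1) below.
* The drift rate adjusts to the noise and matches a lower bound. Without a Brownian component, the drift is estimated consistently on a fixed time interval.
* With bandwidth $h$, any $o(\sqrt{nh})$ observations may be replaced by arbitrary values.

We do not cover asymmetric noise, a separate jump coefficient as in [20], indices at most one, or nonsmooth scores.

Section 2 defines the estimators and states the theorems. Section 3 works out examples, and Section 4 contains the proofs.

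## 2. Local M-estimators and Asymptotic Results

### 2.1. Local M-estimators

Put $t_i=i\Delta$, $T=n\Delta$ and $\tilde X_i=(Y_{t_i}-Y_{t_{i-1}})/\Delta$. A *filter* is a vector $(c_1,\dots,c_m)$ with $c_1c_m\neq0$. With $\Lambda(u)=(1-|u|)_+$, its response is

$$D_i=\sum_{j=1}^mc_j(\tilde X_{i+j+1}-\tilde X_{i+j})=\int k\Big(\frac{s-t_i}{\Delta}\Big)dX_s,\qquad k(u)=\sum_{j=1}^m c_j\Lambda(u-j).$$

The function $k$ is supported on $[0,m+1]$, and $\bar k:=\int k=\sum c_j$. For the drift we use

$$D_i=\frac12\sum_{l=1}^6\varepsilon_l(\tilde X_{i+2l}-\tilde X_{i+2l-1}),\qquad(\varepsilon_1,\dots,\varepsilon_6)=(-1,1,-1,1,1,1). \tag{2.1}$$

Thus $m=11$ and $\bar k=1$. The signs are chosen, in the manner of Prouhet's equal-sum partitions, so that

$$\sum_{l=1}^6\varepsilon_l(13-2l)=-11+9-7+5+3+1=0. \tag{2.2}$$

Given a bandwidth $h$, the unobserved $X_{t_i}$ is replaced by

$$R_i=\tilde X_i+\lambda_0\,[\tilde X_i-\tilde X_{i-1}]_h,\qquad\lambda_0=(\sqrt2-1)/2,$$

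where $[\cdot]_h$ denotes clipping to $[-\sqrt h,\sqrt h]$. For Brownian noise, this $\lambda_0$ makes $X_{t_i}-R_i$ approximately independent of $R_i$, as in Berkson's regression model [1].

Fix a degree $q\ge1$, a kernel $K$ and scores $\psi_1,\psi_2$. Write

$$u_i=(R_i-x_0)/h,\quad w_i=K(u_i),\quad z(u)=(1,u,\dots,u^q)^{\top},\quad z_i=z(u_i).$$

Sums run over $2\le i\le n-m-1$. For the response (2.1), let $\hat s$ be a median of the $|D_i|$ with weights $w_i$. The drift estimator $\hat\theta_1$ solves

$$\sum_i w_iz_i\,\psi_1\Big(\frac{D_i-\Delta\,\theta^\top z_i}{\hat s}\Big)=0. \tag{2.3}$$

For the diffusion function we take any filter with $\bar k=0$, which removes the drift as in [21]. If $Z$ has a Brownian component, every filter is allowed. The estimator $\hat\theta_2$ solves

$$\sum_i w_iz_i\,\psi_2\big(\log|D_i|-\theta^\top z_i\big)=0, \tag{2.4}$$

where $\psi_2(-\infty)$ is defined as a limit.

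For either equation, let $\hat e_i$ be the argument of the score $\psi$ at the solution, and set

$$\hat{\mathbf J}=\sum_i w_iz_iz_i^\top\psi'(\hat e_i),\qquad \hat{\mathbf S}=\sum_{|i-j|\le m}w_iw_jz_iz_j^\top\psi(\hat e_i)\psi(\hat e_j).$$

The covariance estimators are $\hat\Sigma_1=(\hat s/\Delta)^2\hat{\mathbf J}^{-1}\hat{\mathbf S}\hat{\mathbf J}^{-1}$ for (2.3) and $\hat\Sigma_2=\hat{\mathbf J}^{-1}\hat{\mathbf S}\hat{\mathbf J}^{-1}$ for (2.4). Given $h$ and the filter, none of these statistics involves the law of $Z$.

### 2.2. Assumptions and Asymptotic Results

Write $Ee^{ivZ_t}=e^{-t\varphi(v)}$, where $\varphi(v)=bv^2/2+\int(1-\cos vz)\,\nu(dz)$. Pruitt's function [15] is

$$Q(r)=b/r^2+\int\min(1,z^2/r^2)\,\nu(dz).$$

**(A1).** $Z$ is not zero, and there are $\alpha\in(1,2]$ and $c>0$ such that $Q(r)\ge c(R/r)^\alpha Q(R)$ for $0<r\le R\le1$.

*Remark 2.1.* This is a weak lower scaling condition in the sense of [2]. If $b>0$, it holds with $\alpha=2$ for every $\nu$. It does not restrict large jumps.

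Define $a(t)$ by $tQ(a(t))=1$. Then $a=a(\Delta)$ is the size of the noise over one sampling step.

**(A2).** $X$ solves (1.1) on $[0,\infty)$ and is adapted to the usual filtration $(\mathcal F_t)$ generated by $Z$ and an independent $X_0$. The Borel functions $\mu,\sigma$ are $C^{q+1}$ near $x_0$, and $\sigma_0:=\sigma(x_0)>0$. If $\nu\ne0$, then $|\sigma(x)|\le C(1+|x|)$.

**(A3).** Let $\pi_n(g)=T^{-1}\int_0^Tg(X_s)\,ds$. One of the following holds.

(i) $T$ is constant. In this case put $\pi=\pi_n$.

(ii) $T\to\infty$, and there is a probability measure $\pi$ such that $\pi_n(g)\xrightarrow{P}\pi(g)$ for all bounded Borel $g$.

*Remark 2.2.* By Lemma 4.4, the limit $\ell=\lim_{r\downarrow0}\pi([x_0-r,x_0+r])/(2r)$ exists in $L^1$. In case (i), $T\ell$ is the occupation local time at $x_0$. In case (ii), $\ell$ is the invariant density at $x_0$ whenever that density is continuous there.

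**(A4).** $K$ is a Lipschitz probability density supported in $[-1,1]$. The scores are $C^3$ and nondecreasing, take both signs, and have compactly supported derivatives. The score $\psi_1$ is odd.

**(A5).** $\Delta\to0$, $h\to0$ and $a/h\to0$. Moreover:

(i) if $\nu=0$, then $nh\Delta^2\to0$;

(ii) if $\nu\neq0$, then $n\Delta^2h^{-1}\log^2(1/h)\to0$, and $nha^{2p}\to0$ for some $p\in(1,\alpha)$.

*Remark 2.3.* For constant $T$, conditions (i) and (ii) follow from the first sentence of (A5), by Lemma 4.1(i).

The argument in [23] uses $\Delta/h^2\to0$ in its Lemma 4.2 and needs $nh^5=O(1)$ in its last step. For Brownian noise and $q=1$, these imply all our conditions relating $n$, $\Delta$ and $h$. We use no result of [23]. The regressor there overlaps the response in time, so the slope equation is not centred: for a standard Brownian $X$, one has $E[(\tilde X_{i+1}-\tilde X_i)(\tilde X_i-\tilde X_{i-1})]=\Delta/6$.

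Let

$$\mathbf U=\int Kzz^\top du,\qquad\mathbf V=\int K^2zz^\top du,\qquad\mathbf A=\int u^{q+1}Kz\,du,\qquad r_n=\frac{a}{\Delta\sqrt{nh}},$$

$$\theta(g)=\Big(\frac{h^jg^{(j)}(x_0)}{j!}\Big)_{0\le j\le q},\qquad\mathbf b(g)=\frac{h^{q+1}g^{(q+1)}(x_0)}{(q+1)!}\,\mathbf U^{-1}\mathbf A.$$

If $Z_\Delta/a$ converges in law, its limit is $\bar Z_1$ for a symmetric Lévy process $\bar Z$. We then put $\bar\xi_j=\int k(u-j)\,d\bar Z_u$ and

$$\Gamma(\phi)=E\phi(\bar\xi_0)^2+2\sum_{j=1}^mE\phi(\bar\xi_0)\phi(\bar\xi_j).$$

In the next two theorems we assume $P(\ell>0)>0$, and all statements refer to $P^*=P(\,\cdot\mid\ell>0)$.

**Theorem 2.4.** *Assume (A1)–(A5) and $h^{q+1}=O(r_n)$. Equation (2.3) is solvable with probability tending to one, and every choice of solution has the following properties.*

*(i) $\hat\theta_1-\theta(\mu)=O_P(r_n)$. In particular, the estimator is consistent if $r_n\to0$.*

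*(ii) $\hat\Sigma_1^{-1/2}\big(\hat\theta_1-\theta(\mu)-\mathbf b(\mu)\big)\xrightarrow{D}N(0,I_{q+1})$.*

*(iii) If $Z_\Delta/a$ converges in law and $\mathfrak m$ is the median of $|\bar\xi_0|$, then*

$$\frac{\sqrt\ell}{r_n}\big(\hat\theta_1-\theta(\mu)-\mathbf b(\mu)\big)\xrightarrow{D}N\big(0,\sigma_0^2\tau_1\mathbf U^{-1}\mathbf V\mathbf U^{-1}\big),\qquad\tau_1=\frac{\mathfrak m^2\,\Gamma(\psi_1(\cdot/\mathfrak m))}{[E\psi_1'(\bar\xi_0/\mathfrak m)]^2}.$$

For the filter used in (2.4), let $\kappa_n$ be the unique root of

$$E\psi_2\Big(\log\Big|\int k(s/\Delta)\,dZ_s\Big|-\kappa_n\Big)=0,$$

and put $g_n=\log\sigma+\kappa_n$. The constant $\kappa_n$ does not depend on $\mu$, $\sigma$ or $x_0$. Some such normalization is unavoidable, since a constant factor can be moved between $\sigma$ and $Z$.

**Theorem 2.5.** *Assume (A1)–(A5) and $nh^{2q+3}=O(1)$, and let $\bar k=0$ or $b>0$. Equation (2.4) is solvable with probability tending to one, and every choice of solution has the following properties.*

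*(i) $\hat\theta_2-\theta(g_n)=O_P((nh)^{-1/2})$.*

*(ii) $\hat\Sigma_2^{-1/2}\big(\hat\theta_2-\theta(g_n)-\mathbf b(g_n)\big)\xrightarrow{D}N(0,I_{q+1})$.*

*(iii) If $Z_\Delta/a$ converges in law and $\bar\kappa$ solves $E\psi_2(\log|\bar\xi_0|-\bar\kappa)=0$, then*

$$\sqrt{nh\ell}\,\big(\hat\theta_2-\theta(g_n)-\mathbf b(g_n)\big)\xrightarrow{D}N\big(0,\tau_2\mathbf U^{-1}\mathbf V\mathbf U^{-1}\big),\qquad\tau_2=\frac{\Gamma(\psi_2(\log|\cdot|-\bar\kappa))}{[E\psi_2'(\log|\bar\xi_0|-\bar\kappa)]^2}.$$

**Corollary 2.6.** *Both theorems remain true if $o(\sqrt{nh})$ of the $Y_{t_i}$ are replaced by arbitrary numbers. The indices and the replacements may depend on the whole path.*

**Theorem 2.7.** *Assume (A1), $\sigma\equiv1$ and $\mu(x)=-\beta x$ with $\beta\ge0$. Let $\inf_nT>0$, $\Delta\to0$, $h\to0$ and $a/h\to0$. For a smooth $g$ supported in $[x_0-h,x_0+h]$, let $P_n^g$ be the law of $(X_{t_i},Y_{t_i})_{i\le n}$ under the drift $\mu+g$, with a fixed initial law. There is a constant $C$ such that, for all large $n$ and all such $g$,*

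$$\|P_n^g-P_n^0\|_{TV}\le C\|g\|_\infty/r_n.$$

*Remark 2.8.* The bandwidth $h_*=(a^2/(n\Delta^2))^{1/(2q+3)}$ gives $r_n=h_*^{q+1}$. Suppose it satisfies (A5). Take $g=\epsilon h_*^{q+1}g_0((\cdot-x_0)/h_*)$, where $g_0$ is a smooth bump on $[-1,1]$ with $g_0(0)=1$. The two drifts differ by $O(\epsilon)$ in $C^{q+1}$ and by $\epsilon r_n$ at $x_0$, while the two laws are within $C\epsilon$ of each other. Hence no estimator has error $o_P(r_n)$ uniformly on a $C^{q+1}$-neighbourhood of $\mu$, even if the velocities $X_{t_i}$ are also observed. Theorem 2.4 attains the rate $r_n$ at each fixed model satisfying its assumptions.

## 3. Examples

We first show why the response has to be changed. Let $\mathcal N$ be standard normal, and let $\mathfrak m_0$ be the median of $|\mathcal N|$.

**Proposition 3.1.** *Let $Z$ be a standard Brownian motion. Assume (A2)–(A5), $Th\to\infty$ and $\ell>0$. If (2.3) and $\hat s$ are computed from the customary response $D_i=\tilde X_{i+2}-\tilde X_{i+1}$, then the first coordinate of $\hat\theta_1$ converges in probability to*

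$$\mu(x_0)+\frac{\sigma(x_0)\sigma'(x_0)}2\cdot\frac{E[(\mathcal N^2-1)\psi_1'(\mathcal N/\mathfrak m_0)]}{E\psi_1'(\mathcal N/\mathfrak m_0)}.$$

For a smoothed Huber score, $\psi_1'$ is nonincreasing on $[0,\infty)$. The last numerator is then strictly negative, by Chebyshev's association inequality. So this estimator is inconsistent whenever $\sigma'(x_0)\neq0$.

*Example 3.2 (standard Brownian noise).* Here $r_n=(Th)^{-1/2}$. Let $\psi_1(y)=y$ on $[-L,L]$, with $0\le\psi_1'\le1$, and let $\psi_2=e^{2\psi_1}-1$. As $L\to\infty$, dominated convergence gives

$$\tau_1\to\int k(u)\sum_jk(u-j)\,du=1,\qquad4\tau_2\to2\sum_{|j|\le m}\operatorname{corr}(\bar\xi_0,\bar\xi_{|j|})^2.$$

Thus bounded scores come arbitrarily close to the least squares drift variance for a directly observed $X$.

The estimator $\exp(2\hat\theta_{2,0}-2\kappa_n)$ of $\sigma_0^2$ has variance factor $4\tau_2\sigma_0^4$. Take $c_j=(-\vartheta)^{j-1}$ with $\vartheta=2-\sqrt3$. The spectral density of $(\bar\xi_j)$ is then proportional to $|1-(-\vartheta e^{i\omega})^m|^2$, and

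$$4\tau_2\to2+\frac{4\vartheta^{2m}}{(1+\vartheta^{2m})^2}.$$

This equals $9/4$ for $m=1$ and $2+1/49$ for $m=2$. As $m\to\infty$ it tends to $2$, the value corresponding to the information bound of [7].

*Example 3.3 (jumps).* We have $r_n^2=a^2Q(a)/(Th)$ and $a^2Q(a)\to b$. If $b>0$, the rates are those of Example 3.2, whatever the symmetric jumps. If $b=0$ and $T$ is constant, then $h_*$ satisfies (A5) and $r_n\to0$.

Suppose in addition that $\nu$ has a density comparable to $|z|^{-1-\alpha}$ near zero, with $1<\alpha<2$. Then $a\asymp\Delta^{1/\alpha}$, and on a fixed interval the drift error has order $n^{-(2/\alpha-1)(q+1)/(2q+3)}$.

## 4. Lemmas and Proofs

Write $N=nh$, $B_r=[x_0-r,x_0+r]$ and $E_i=E(\cdot\mid\mathcal F_{t_i})$. Fix $\delta\in(0,1)$ such that $\mu,\sigma$ are $C^{q+1}$ and $\sigma>0$ on $B_{6\delta}$. Take $p$ from (A5), with $p=2$ if $\nu=0$. Throughout, $n$ is large, and $c,C$ are positive constants independent of $n$. Let $\mathcal A$ and $\mathcal L$ be the generators of $Z$ and $X$.

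If $S_i$ is $\mathcal F_{t_{i+L}}$-measurable and $E_iS_i=0$, then

$$E\Big|\sum S_i\Big|^2\le2L\sum E|S_i|^2. \tag{4.1}$$

The first lemma uses the splitting of small and large jumps from [18].

**Lemma 4.1.** *Assume (A1).*

*(i) For small $t$, $ct^{1/\alpha}\le a(t)\le Ct^{1/2}$. For $t\le\Delta$, $a/a(t)\le C(\Delta/t)^{1/\alpha}$.*

*(ii) Let $\varphi_t$ be the exponent of $u\mapsto Z_{tu}/a(t)$ after its jumps larger than $1$ are removed. For small $t$, we have $|\varphi_t'(v)|\le|v|$, $|\varphi_t^{(j)}|\le1$ for $j\ge2$, and $\varphi_t(v)\ge c|v|^\alpha$ for $|v|\ge1$.*

*(iii) The resolvent density $U_\lambda$ of $Z$ is bounded and uniformly continuous. Also $U_\lambda'\in L^r$ for $r\ge1$ with $2-1/r<\alpha$, and $\|U_\lambda\|_\infty+\|U_\lambda'\|_1\to0$ as $\lambda\to\infty$.*

*(iv) The sequence $Z_\Delta/a$ is tight. Let $\bar Z$ be any subsequential limit process, and let $k\not\equiv0$ be piecewise linear with compact support. Then $\int k\,dZ$ and $\int k\,d\bar Z$ have densities and support $\mathbb R$.*

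*Proof.* Part (i) follows from (A1) and the monotonicity of $r^2Q(r)$.

(ii) Put $Q_0(r)=r^{-2}(b+\int_{|z|\le r}z^2\nu(dz))$. For a large fixed $M$, (A1) gives

$$2Q(r)\le Q(r/M)\le M^2Q_0(r)+Q(r).$$

Hence $Q_0\ge Q/M^2$ on $(0,1]$. For $|v|\ge1$ we get $\varphi_t(v)\ge tQ_0(a(t)/|v|)/3\ge c|v|^\alpha$. The derivative bounds hold because the jumps and the variance per unit time are at most $1$.

(iii) By (ii), the functions $e^{-\varphi_t}$ form a bounded set in the Schwartz space, and so do the corresponding densities. Convolution with a probability law does not increase $L^r$ norms. So the density $p_t$ of $Z_t$ satisfies $\|p_t\|_\infty\le C/a(t)$ and $\|p_t'\|_r\le Ca(t)^{1/r-2}$ for small $t$, and these norms are nonincreasing in $t$. Integrate against $e^{-\lambda t}dt$ and use (i).

(iv) Since $\varphi(v)\le2Q(1/|v|)$, we have $\Delta\varphi(v/a)\le C(|v|^\alpha+\Delta)$ for $|v|\le1$. This gives tightness. By (ii), both integrals have exponents at least $c|v|^\alpha$ for large $|v|$. They therefore have densities, and each has a Gaussian part or jumps of infinite variation. An infinitely divisible law of this kind has full support [17, Theorem 24.10]. □

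In particular $a^2\le C\Delta\le Ca^p$, $\Delta/a\to0$ and $N\to\infty$. Condition (A5) says that

$$Na^p=o(\sqrt N),\qquad\text{and}\qquad n\Delta\log(1/h)=o(\sqrt N)\ \text{ if }\nu\ne0. \tag{4.2}$$

Consider a block $[t,t+L\Delta]$, where $L$ is fixed and $t$ is a finite stopping time. Put

$$x=X_t,\qquad\mathsf E=E(\cdot\mid\mathcal F_t),\qquad V=\sup_{\text{block}}|X_s-x|,\qquad\bar V=V\wedge\delta.$$

Let $Z^\circ$ be $Z$ without its jumps larger than $1$. Let $\Omega_0$ be the event that $V<\delta$ and no such jump occurs in the block. For a piecewise linear $k$ on $[0,L]$, put $k_s=k((s-t)/\Delta)$ and

$$\xi=\frac1a\int k_s\,dZ_s,\qquad\xi^\circ=\frac1a\int k_s\,dZ^\circ_s,\qquad\eta=\frac1{a^2}\int k_s(Z^\circ_{s-}-Z^\circ_t)\,dZ^\circ_s.$$

**Lemma 4.2.** *We have $E|\xi^\circ|^p+E|\eta|^p\le C$ and $P(\xi\ne\xi^\circ)\le C\Delta$. Moreover:*

*(i) If $x\in B_{3\delta}$, then $\mathsf E\bar V^p\le Ca^p$ and $\mathsf E\bar V^2+\mathsf E1_{\Omega_0^c}\le C\Delta$. On $\Omega_0$,*

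$$\int k_s\,dX_s=a\sigma(x)\xi^\circ+r=a\sigma(x)\xi^\circ+\Delta\bar k\mu(x)+a^2\sigma\sigma'(x)\eta+a\rho,$$

*where $\mathsf E|r|+\mathsf E|\rho|\le C\Delta$. If $\nu=0$, then $\mathsf E\bar V^{2j}+\mathsf E|r|^j\le C_j\Delta^j$ for all $j\ge1$.*

*(ii) If $x\notin B_{2\delta}$, the conditional probability that $X$ enters $B_\delta$ or passes beyond it during the block is at most $C\Delta$. If $\nu=0$, it is at most $C_j\Delta^j$ for every $j$.*

*Proof.* For predictable $H$ and $1\le j\le p$, with suprema taken over the block,

$$\mathsf E\sup\Big|\int_t^\cdot H\,dZ^\circ\Big|^j\le Ca^j\,\mathsf E\sup|H|^j. \tag{4.3}$$

To see this, split $Z^\circ$ at jump size $a$. The Gaussian part and the small jumps give a martingale $M$ with $\langle M\rangle\le La^2\sup H^2$, and $\mathsf E\sup|M|^j\le C\mathsf E\langle M\rangle^{j/2}$ because $j\le2$. For the other part, the Burkholder–Davis–Gundy inequality and subadditivity of $y^{j/2}$ give the bound

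$$C\Delta\,\mathsf E\sup|H|^j\int_{a<|z|\le1}|z|^j\nu(dz).$$

Now use $\Delta\nu(|z|>u)\le C(a/u)^\alpha$ for $a\le u\le1$. This proves (4.3), and the moment bounds for $\xi^\circ$ and $\eta$ follow. A jump larger than $1$ occurs in the block with probability at most $C\Delta$.

(i) Let $\tau$ be the first time at which $|X-x|\ge\delta$, a jump of $Z$ larger than $1$ occurs, or the block ends. The bounds on $\bar V$, and hence on $\Omega_0^c$, follow from (4.3) and Doob's inequality applied to the stopped equation. Define

$$r=\int_t^\tau k_s\mu(X_s)\,ds+\int_t^\tau k_s(\sigma(X_{s-})-\sigma(x))\,dZ^\circ_s.$$

Since $|X_{s-}-x|\le\bar V$ for $s\le\tau$, (4.3) gives $\mathsf E|r|\le C(\Delta+a^2)\le C\Delta$. The same bound holds for the running supremum $r^*$ of the absolute value of this expression with $k\equiv1$.

For $s\le\tau$, the process

$$H_s=\sigma(X_{s-})-\sigma(x)-\sigma\sigma'(x)(Z^\circ_{s-}-Z^\circ_t)$$

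satisfies $|H_s|\le C(\bar V^2+r^*)$. Define

$$a\rho=\int_t^\tau k_s(\mu(X_s)-\mu(x))\,ds+\int_t^\tau k_sH_s\,dZ_s^\circ.$$

Then (4.3) gives $\mathsf E|a\rho|\le Ca\Delta$. If $\nu=0$, (4.3) holds for every $j\ge1$, which yields the higher moments.

(ii) Let $x>x_0+2\delta$; the other side is symmetric. Take a smooth $F$ with values in $[0,1]$, equal to $1$ below $x_0+\delta$ and to $0$ above $x_0+2\delta$. Outside $B_{3\delta}$, only jumps with $|z|\ge c$ contribute to $\mathcal LF$, by the growth condition on $\sigma$. So $\mathcal LF$ is bounded, and Dynkin's formula gives the bound $C\Delta$. If $\nu=0$, apply (i) at the hitting time of $x_0+2\delta$. □

The next lemma is the reason for (2.1). We write $\xi_i$ for $\xi$ when $t=t_i$ and $k$ is the filter function.

**Lemma 4.3.** *Let $x=X_{t_i}\in B_{3\delta}$. Let $\phi,\phi',\phi''$ be bounded by a constant, where $\phi$ may depend on $\mathcal F_{t_i}$-measurable parameters.*

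*(i) For the response (2.1), $E_i\phi(D_i/a)=E_i\phi(\sigma(x)\xi_i+\mu(x)\Delta/a)+O(a^p)$.*

*(ii) If $\phi$ is even, and $\bar k=0$ or $b>0$, then $E_i\phi(D_i/a)=E_i\phi(\sigma(x)\xi_i)+O(a^p)$.*

*Proof.* Put $y=\bar k\mu(x)\Delta/a$. We have $|\phi(u+v)-\phi(u)-v\phi'(u)|\le C|v|^p$. So, for any filter, Lemma 4.2 gives

$$E_i\phi(D_i/a)=E_i\phi(\sigma(x)\xi_i+y)+a\sigma\sigma'(x)E_i[\phi'(\sigma(x)\xi^\circ+y)\eta]+O(a^p). \tag{4.4}$$

(i) Let $\hat\varphi$ be the exponent of $Z^\circ_{\Delta\cdot}/a$. It is smooth and even. An increment $\zeta$ of this process over an interval of length $l$ satisfies $E[\zeta e^{iv\zeta}]=il\hat\varphi'(v)Ee^{iv\zeta}$. Approximate $\xi^\circ$ and $\eta$ in $L^2$ by Riemann sums and use independence of the increments. This gives

$$E[\eta e^{iv\xi^\circ}]=-Ee^{iv\xi^\circ}\iint_{s<u}F_0(k(u))\,F_1(k(s))\,ds\,du, \tag{4.5}$$

where $F_0(w)=w\hat\varphi'(vw)$ is even and $F_1(w)=\hat\varphi'(vw)$ is odd.

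For (2.1), $k$ consists of six consecutive tents $\varepsilon_l\Lambda/2$. Put $P_0=\int F_0(\Lambda/2)\int F_1(\Lambda/2)$, and let $s$ lie in tent $l$. Each later tent contributes $\varepsilon_lP_0$ to the double integral. Tent $l$ itself contributes $\varepsilon_lP_0/2$, because it is symmetric about its midpoint. The total is $P_0\sum_l\varepsilon_l(6-l+\frac12)$, which vanishes by (2.2). Thus $E[\eta\mid\xi^\circ]=0$, and the middle term of (4.4) is zero.

(ii) Here $y=O(a)$, so we may also expand (4.4) in $y$. The first-order term is $E_i[\phi'(\sigma(x)\xi^\circ)(y+a\sigma\sigma'(x)\eta)]$. It vanishes, because $\phi'$ is odd and $(\xi^\circ,\eta)$ has the same law as $(-\xi^\circ,\eta)$. □

To control the design we combine Lamperti's transformation with a resolvent form of Tanaka's formula; see [16] for the case of a Lévy process.

**Lemma 4.4.** *(i) For Borel $g\ge0$ vanishing outside $B_{2\delta}$, $E\int_0^tg(X_s)\,ds\le C(1+t)\|g\|_1$.*

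*(ii) Under (A3), the limit $\ell$ exists. Let $f$ be bounded and Borel with compact support, and put $f_h=h^{-1}f((\cdot-x_0)/h)$. Then $\pi_n(f_h)\to\ell\int f$ in $L^1$.*

*Proof.* Let $\Theta$ be a $C^2$ diffeomorphism of $\mathbb R$ that equals $\int_{x_0}^xdy/\sigma(y)$ on $B_{6\delta}$. Let $O$ be the interior of $B_{5\delta}$, and let $\chi\in C_c^\infty(O)$ with $0\le\chi\le1$. Let $S\subset O$ be a compact interval containing a neighbourhood of the support of $\chi$. For $F\in C_b^2$ put $\tilde F=\chi\cdot F\circ\Theta$. We claim that

$$|\mathcal L\tilde F-\chi\cdot(\mathcal AF)\circ\Theta|\le C\|F\|_\infty+\mathcal BF, \tag{4.6}$$

where $\mathcal BF\ge0$ vanishes outside $S$, and $\|\mathcal BF\|_r\le C\|F'\|_r$ for $1\le r\le\infty$.

Outside $S$ only jumps with $|z|\ge c$ contribute, and (4.6) holds. On $S$, jumps larger than a small fixed $z_0$ contribute $O(\|F\|_\infty)$. With $y=\Theta(x)$, the differential part of $\mathcal L\tilde F$ equals $\frac b2\chi F''(y)+O(|F(y)|+|F'(y)|)$.

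For $|z|\le z_0$ put $x'=x+\sigma(x)z$. Then $\Theta(x')=y+z+e$, with $|e|\le Cz^2$ and $|\partial_xe|\le C|z|$, and

$$\begin{aligned}\tilde F(x')-\tilde F(x)-\sigma(x)z\tilde F'(x)={}&\chi(x)[F(y+z)-F(y)-zF'(y)]\\&+\chi(x)[F(y+z+e)-F(y+z)]\\&+[\chi(x')-\chi(x)][F(y+z+e)-F(y)]+O(z^2\|F\|_\infty).\end{aligned}$$

The second and third terms are bounded by

$$Cz^2\int_0^1\big(|F'(y+z+se)|+|F'(y+s(z+e))|\big)\,ds.$$

For small $z_0$, both arguments of $F'$ have $x$-derivative at least $c$. Minkowski's inequality and $\int_{|z|\le z_0}z^2\nu(dz)<\infty$ now prove (4.6).

(i) Choose an integer $J$ with $1+1/J<\alpha$. We prove by induction on $j\le J$ that

$$E\int_0^tg(X_s)\,ds\le C(1+t)\|g\|_{J/j}$$

for $g\ge0$ supported in any given compact subset of $O$. The case $j=0$ is trivial.

For $0\le g\in C_c^\infty$, take $F=U_1*g$, so that $\mathcal AF=F-g$. Young's inequality and Lemma 4.1(iii) give

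$$\|F\|_\infty+\|F'\|_{J/j}\le C\|g\|_{J/(j+1)}.$$

Apply Dynkin's formula to $\tilde F$, use (4.6), and apply the induction hypothesis to $\mathcal BF$. This gives

$$E\int_0^t(\chi\cdot g\circ\Theta)(X_s)\,ds\le C(1+t)\|g\|_{J/(j+1)}.$$

The bound extends to Borel $g$ by duality. Since $\chi$ was arbitrary, the induction is complete.

(ii) Fix $\chi$ equal to $1$ near $x_0$. Let $g\in C_c^\infty$ with $\|g\|_1\le1$, and let $F=U_\lambda*g$ with $\lambda\ge1$. Then $\mathcal AF=\lambda F-g$ has $L^1$ norm at most $2$. By (4.6) and the case $j=J$ above, $E\pi_n(|\mathcal L\tilde F|)\le C$.

The martingale $M_t=\tilde F(X_t)-\tilde F(X_0)-\int_0^t\mathcal L\tilde F(X_s)\,ds$ has bracket $\int_0^t(\mathcal L\tilde F^2-2\tilde F\mathcal L\tilde F)(X_s)\,ds$. Hence $EM_T^2\le CT\|U_\lambda\|_\infty$. Using (4.6) once more,

$$E\big|\pi_n(\chi\cdot g\circ\Theta)-\pi_n(\chi\cdot(\lambda U_\lambda*g)\circ\Theta)\big|\le\epsilon(\lambda)\|g\|_1, \tag{4.7}$$

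where $\epsilon(\lambda)=C(\|U_\lambda\|_\infty^{1/2}+\|U_\lambda'\|_1)\to0$. By $L^1$ approximation, (4.7) holds for bounded Borel $g$ with compact support.

Take $g=f_h\circ\Theta^{-1}$. Then $\lambda U_\lambda*g\to\sigma_0^{-1}\lambda U_\lambda\int f$ uniformly. With $\ell_\lambda=\sigma_0^{-1}\pi(\chi\cdot\lambda U_\lambda\circ\Theta)$, (A3) gives

$$\limsup_nE\Big|\pi_n(f_h)-\ell_\lambda\int f\Big|\le C\epsilon(\lambda).$$

Thus $(\ell_\lambda)$ is Cauchy in $L^1$ as $\lambda\to\infty$, and $\pi_n(f_h)\to(\lim\ell_\lambda)\int f$. Inequality (4.7) also holds with $\pi$ in place of $\pi_n$. Taking $f=\frac121_{[-1,1]}$ there shows that $\ell$ exists and equals $\lim\ell_\lambda$. □

Put $I_i=1\{|u_i|\le1\}$, $u_i^0=(X_{t_i}-x_0)/h$ and $\varrho_i=|X_{t_i}-R_i|\wedge\delta$. For fixed $L$, let $\mathcal X_i$ be the set of values $X_s$, $t_i\le s\le t_{i+L}$, and $R_j$, $i+2\le j\le i+L$. From now on, $f$ is Lipschitz and supported in $[-1,1]$.

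**Lemma 4.5.** *(i) The expected number of $i\le n$ for which $\mathcal X_i$ meets $B_h$ is $O(N)$. Also*

$$E\sum_i\sup_{x,x'\in\mathcal X_i}\Big|f\Big(\frac{x-x_0}h\Big)-f\Big(\frac{x'-x_0}h\Big)\Big|=o(N).$$

*Consequently $N^{-1}\sum f(u_i)$ and $N^{-1}\sum f(u_i^0)$ converge to $\ell\int f$ in $L^1$.*

*(ii) $E\sum I_i(\varrho_i^2+\varrho_i\Delta/a)=o(\sqrt N)$.*

*(iii) For $g\in C^2(B_{6\delta})$, put $S_i=f(u_i)1\{\varrho_i<\delta\}(g(X_{t_i})-g(R_i))$. Then $\sum S_i=o_P(\sqrt N)$.*

*Proof.* Put $d_i=|X_{t_i}-x_0|$, and let $h\le r\le\delta$. If $d_i\le r$, then $X$ stays in $B_{2r}$ on $[t_i,t_{i+1}]$ with conditional probability at least $1/2$. Lemma 4.4(i) therefore gives

$$E\#\{i:t_i\le t,\ d_i\le r\}\le C(1+t)r/\Delta. \tag{4.8}$$

This is trivial for $r>\delta$.

Call a block *near*, *middle* or *far* when its initial distance $d$ from $x_0$ satisfies $d\le2h$, $2h<d\le2\delta$ or $d>2\delta$, respectively. The expected number of near blocks is $O(N)$. Summation over dyadic shells gives

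$$E\sum_{\rm middle}d^{-1}\le Cn\log(1/h),\qquad E\sum_{\rm middle}d^{-j}\le CNh^{-j}\quad(j>1). \tag{4.9}$$

(i) All points of $\mathcal X_i$ lie within $2V$ of $X_{t_i}$. A near block contributes at most $Ca/h$ to the expected oscillation.

For a middle block, $\mathcal X_i$ can meet $B_h$ only if $\bar V\ge d/4$, which has probability at most $C(a/d)^p$. For a far block, some $X_s$ or some $\tilde X_j$ must then lie in $B_\delta$, because of the clipping. By Lemma 4.2(ii), this has probability at most $C\Delta$. So middle and far blocks contribute $O(N(a/h)^p+n\Delta)=o(N)$. The last assertion follows from Lemma 4.4(ii).

For (ii) and (iii), use the block $[t_{i-2},t_i]$, with $x=X_{t_{i-2}}$. Then $\varrho_i\le3\bar V$. When there is no clipping,

$$X_{t_i}-R_i=\int\gamma_s\,dX_s,\qquad R_i-x=\int(1-\gamma_s)\,dX_s,$$

where $\gamma(u)=(u-1)_+-\lambda_0\Lambda(u-1)$ on $[0,2]$. Put $W_1=\int\gamma_s\,dZ_s^\circ$ and $W_2=\int(1-\gamma_s)\,dZ_s^\circ$. Let $r_1,r_2$ be the corresponding remainders $r$ of Lemma 4.2.

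*Case $\nu\ne0$.* We always have $\mathsf EI_i\varrho_i^2\le C\Delta$. On near, middle and far blocks, $\mathsf EI_i\varrho_i$ is at most $Ca$, $C\Delta/d$ and $C\Delta$, respectively. By (4.9) and (4.2), this proves (ii). It also shows that middle and far blocks are negligible in (iii).

On a near block put $S_i^*=f(u^0_{i-2})g'(x)\sigma(x)W_1$. On $\Omega_0\cap\{V<h\}$,

$$|S_i-S_i^*|\le C(\bar V^2/h+|r_1|).$$

The complement has probability at most $C\Delta/h^2$, and always $|S_i|+|S_i^*|\le C(\bar V+|W_1|)$. By the Cauchy–Schwarz inequality, $\mathsf E|S_i-S_i^*|\le C\Delta/h$. These errors add up to $O(n\Delta)$. Finally $\mathsf ES_i^*=0$, and (4.1) gives $\sum S_i^*=O_P(\sqrt{N\Delta})$.

*Case $\nu=0$.* By (A5), $n\le\Delta^{-3}$ and $\Delta/h\le C\sqrt\Delta$. The higher moments in Lemma 4.2 show that far blocks and the events $\{V\ge\sqrt h/2\}$ contribute $o(1)$ in total.

On the other blocks put $\omega=\min(1,h^2/d^2)$. Then $E\sum\omega\le CN$ and $\mathsf EI_i\le C\omega^2$. The Cauchy–Schwarz inequality gives $\mathsf EI_i\varrho_i^j\le C\omega\Delta^{j/2}$ for $j=1,2$. This proves (ii).

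Next,

$$\int_0^2\gamma(1-\gamma)\,du=(1-4\lambda_0-4\lambda_0^2)/6=0,$$

so the Gaussian variables $W_1$ and $W_2$ are independent. Put

$$u_i^*=(x+\sigma(x)W_2-x_0)/h,\qquad I_i^*=1\{|u_i^*|\le1\},\qquad S_i^*=f(u_i^*)g'(x)\sigma(x)W_1.$$

Then $\mathsf ES_i^*=0$, $\mathsf EI_i^*\le C\omega^2$ and $\mathsf ES_i^{*2}\le C\omega\Delta$. On $\{V<\sqrt h/2\}$,

$$|S_i-S_i^*|\le C(I_i+I_i^*)\big(\bar V^2+|r_1|+|r_2|\bar V/h\big).$$

The conditional mean of the right side is at most $C\omega\Delta$. Hence $\sum S_i=O_P(N\Delta+\sqrt{N\Delta})+o_P(1)=o_P(\sqrt N)$. □

By Lemma 4.1(iv), it suffices to prove Theorems 2.4 and 2.5 along subsequences on which $Z_\Delta/a$ converges in law. We assume this convergence from now on. The exponents then converge locally uniformly, so $(\xi_0,\dots,\xi_m)$ converges in law to $(\bar\xi_0,\dots,\bar\xi_m)$.

For bounded continuous $\phi$, (4.1) and Lemma 4.5(i) give

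$$N^{-1}\sum f(u_i)\phi(\xi_i,\dots,\xi_{i+m})\xrightarrow{P}\ell\,E\phi(\bar\xi_0,\dots,\bar\xi_m)\int f. \tag{4.10}$$

On $\{I_i=1\}$, Lemma 4.2 bounds $E_i(|D_i/a-\sigma_0\xi_i|\wedge1)$ by $C(\Delta/a+h+\varrho_i)$. Lemma 4.5 and the Cauchy–Schwarz inequality give $E\sum I_i\varrho_i=o(N)$. Therefore

$$E\sum I_i\big(|D_i/a-\sigma_0\xi_i|\wedge1\big)=o(N). \tag{4.11}$$

**Lemma 4.6.** *Let $\phi_n$ be bounded and continuous, with $E\phi_n(\xi_0)=0$. Suppose $\phi_n\to\phi$ uniformly and $\phi$ is not constant. Then $\Gamma(\phi)>0$, and*

$$N^{-1/2}\sum f(u_i)\phi_n(\xi_i)\longrightarrow\Big(\ell\,\Gamma(\phi)\int f^2\Big)^{1/2}\mathcal N$$

*stably in law, where $\mathcal N$ is standard normal and independent of $(X_0,Z)$.*

*Proof.* We use Gordin's martingale approximation [8]. Put

$$\zeta_l=\sum_{i=l-m}^l(E_{l+1}-E_l)\phi_n(\xi_i).$$

These are bounded martingale differences. By stationarity of the increments of $Z$, $E\zeta_l^2$ is the sum of all autocovariances of $(\phi_n(\xi_i))$. It therefore tends to $\Gamma(\phi)$.

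Write $\phi_n(\xi_i)=\sum_{l=i}^{i+m}(E_{l+1}-E_l)\phi_n(\xi_i)$, and in the term with index $l$ replace $f(u_i)$ by $f(u^0_{l-m})$. Apart from bounded end terms, the error is a martingale whose variance is $o(N)$, by Lemma 4.5(i). It remains to treat the sum of $\zeta_{nl}=N^{-1/2}f(u_{l-m}^0)\zeta_l$. The variable $E_l\zeta_l^2$ depends only on the increments of $Z$ over $[t_{l-m},t_l]$. So (4.1) gives

$$\sum E_l\zeta_{nl}^2\xrightarrow{P}v:=\ell\,\Gamma(\phi)\int f^2.$$

Fix $M$, and set $\zeta_{nl}=0$ from the first $l$ at which $\sum_{j\le l}E_j\zeta_{nj}^2>M$. Since $|\zeta_{nl}|\le CN^{-1/2}$, we have $\prod E_le^{i\zeta_{nl}}\xrightarrow{P}e^{-(v\wedge M)/2}$. The martingale

$$\mathcal E_l=\prod_{j<l}\frac{e^{i\zeta_{nj}}}{E_je^{i\zeta_{nj}}}$$

is bounded by $C_M$, and its increments are at most $C_MN^{-1/2}|f(u_{l-m}^0)|$. Denote its final value by $\mathcal E$.

Let $\Xi=g(X_0)\exp(i\int\upsilon\,dZ)$, with $g$ bounded and $\upsilon$ a step function of compact support. Then

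$$|E_l\Xi|=|g(X_0)|\exp\Big(-\int_{t_l}^\infty\varphi(\upsilon(s))\,ds\Big).$$

Hence $E_l|E_{l+1}\Xi-E_l\Xi|^2\le C\Delta$, and these increments vanish after a fixed time. By (4.8),

$$|E[\Xi(\mathcal E-1)]|\le C\sqrt\Delta\,N^{-1/2}h/\Delta=C\sqrt{h/T}\to0.$$

Such $\Xi$ span a dense subspace of $L^2(\sigma(X_0,Z))$, so $\mathcal E\to1$ weakly in $L^2$. Therefore $E[\Xi e^{i\sum\zeta_{nl}}]\to E[\Xi e^{-(v\wedge M)/2}]$ for every bounded $\Xi$. Letting $M\to\infty$ and rescaling $f$ proves the stable convergence.

For positivity, build $\zeta_m$ from $\bar Z$ and $\phi$, so that $\Gamma(\phi)=E\zeta_m^2$. Split $\bar\xi_0=A+W+B$ into its integrals over $[0,1]$, $[1,m]$ and $[m,m+1]$. Only the term $i=0$ of $\zeta_m$ involves the noise on $[0,1]$. So if $\zeta_m=0$, then for independent copies $A',B'$,

$$\phi(A+W+B)-\phi(A+W+B')=\phi(A'+W+B)-\phi(A'+W+B')\quad\text{a.s.}$$

Since $c_1c_m\ne0$, both $A$ and $B$ have full support. The continuous function $\phi$ is then affine. This is impossible, since it is bounded and not constant. □

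The last lemma is a standard convexity argument; compare [14].

**Lemma 4.7.** *Let $\Psi_n$ be the gradient of a random concave function, with Lipschitz constant $O_P(1)$. Suppose that, under $P^*$ and for each $t$,*

$$\Psi_n(t)=\ell G\mathbf U(t_n^*-t)+o_P(1),$$

*where $G>0$ and $t_n^*=O_P(1)$. Then $\Psi_n$ has a zero with probability tending to one, and all its zeros lie within $o_P(1)$ of $t_n^*$.*

*Proof.* The Lipschitz bound makes the expansion uniform on compact sets. So for each $\epsilon>0$, with probability tending to one, $(t-t_n^*)^\top\Psi_n(t)<0$ on the sphere $|t-t_n^*|=\epsilon$. The concave function then has a maximum inside the sphere and no critical point outside it. □

*The proof of Theorem 2.4.* Fix $t\in\mathbb R^{q+1}$. Put $\theta=\theta(\mu)+r_nt$ and $e_i=(D_i-\Delta\theta^\top z_i)/a$. Uniformly over $|u_i|\le1$, Taylor's formula gives

$$y_i:=\frac\Delta a\big(\mu(R_i)-\theta^\top z_i\big)=N^{-1/2}\big(\beta_nu_i^{q+1}-t^\top z_i+o(1)\big), \tag{4.12}$$

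where $\beta_n=h^{q+1}\mu^{(q+1)}(x_0)/((q+1)!\,r_n)$ is bounded.

*Step 1: a fixed score.* Let $\phi\in C_b^2$ be odd. By symmetry, $E\phi(\varsigma\xi_0)=0$ for all $\varsigma$. The bounds on $\xi^\circ$ in Lemma 4.2 then give

$$E\phi(\varsigma\xi_0+y)=yE\phi'(\sigma_0\xi_0)+O\big(|y|(|y|+|\varsigma-\sigma_0|+\Delta)\big).$$

Combine this with Lemma 4.3(i). On $\{I_i=1\}$ we obtain

$$E_i\phi(e_i)=y_iE\phi'(\sigma_0\xi_0)+O\big(a^p+\varrho_i\Delta/a+\varrho_i^2+y_i^2+h|y_i|\big). \tag{4.13}$$

The term $\varrho_i^2$ also covers the case $\varrho_i=\delta$. By (4.2) and Lemma 4.5, the errors add up to $o(\sqrt N)$ in $L^1$.

By (4.1) and (4.11), the sum of the conditionally centred variables $w_iz_i(\phi(e_i)-\phi(\sigma_0\xi_i))$ is $o(\sqrt N)$ in $L^2$. Hence

$$\frac1{\sqrt N}\sum w_iz_i\phi(e_i)=\frac1{\sqrt N}\sum w_iz_i\phi(\sigma_0\xi_i)+\ell\,E\phi'(\sigma_0\xi_0)(\beta_n\mathbf A-\mathbf Ut)+o_{L^1}(1). \tag{4.14}$$

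The estimates are uniform over odd $\phi$ in bounded subsets of $C_b^2$. In particular, the left side is bounded in $L^1$ uniformly over such sets.

*Step 2: the random scale.* By (4.10) and (4.11), the weighted empirical law of $|D_i|/a$ converges weakly, in $P^*$-probability, to the law of $\sigma_0|\bar\xi_0|$. This law has a unique median, by Lemma 4.1(iv). So $\hat s/a\to s_0:=\sigma_0\mathfrak m$.

Put $\Psi_n(t,s)=N^{-1/2}\sum w_iz_i\psi_1(e_i/s)$. The function $\partial_s\psi_1(\cdot/s)$ is odd, and it is bounded in $C_b^2$ for $s$ near $s_0$. Step 1 gives $E|\partial_s\Psi_n(t,s)|\le C$, and therefore

$$E\sup_{|s-s_0|\le\epsilon}|\Psi_n(t,s)-\Psi_n(t,s_0)|\le C\epsilon.$$

It follows that, under $P^*$,

$$\Psi_n(t,\hat s/a)=M_n+\ell G(\beta_n\mathbf A-\mathbf Ut)+o_P(1), \tag{4.15}$$

where $M_n=N^{-1/2}\sum w_iz_i\psi_1(\xi_i/\mathfrak m)$ and $G=s_0^{-1}E\psi_1'(\bar\xi_0/\mathfrak m)$. We have $G>0$, because $\bar\xi_0$ has full support.

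*Step 3: the limit law.* The map $t\mapsto\Psi_n(t,\hat s/a)$ is the gradient of a concave function. Its Lipschitz constant is at most $C(a/\hat s)N^{-1}\sum w_i=O_P(1)$. Lemma 4.7 gives solvability and

$$r_n^{-1}\big(\hat\theta_1-\theta(\mu)-\mathbf b(\mu)\big)=(\ell G\mathbf U)^{-1}M_n+o_P(1).$$

By Lemma 4.6 and the Cramér–Wold device, $M_n$ converges stably to a centred mixed normal vector with covariance $\ell\,\Gamma(\psi_1(\cdot/\mathfrak m))\mathbf V$. This proves (i) and (iii).

*Step 4: studentization.* By (i), Step 2 and (4.11), replacing $\hat e_i$ by $\xi_i/\mathfrak m$ changes $\hat{\mathbf J}$ and $\hat{\mathbf S}$ by $o_P(N)$. By Lemma 4.5(i), both weights in $\hat{\mathbf S}$ may be evaluated at the index $i\wedge j$, at the same cost. Now (4.10) gives

$$\hat{\mathbf J}/N\xrightarrow{P}\ell s_0G\mathbf U,\qquad\hat{\mathbf S}/N\xrightarrow{P}\ell\,\Gamma(\psi_1(\cdot/\mathfrak m))\mathbf V.$$

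Thus $r_n^{-2}\hat\Sigma_1\xrightarrow{P}\ell^{-1}\sigma_0^2\tau_1\mathbf U^{-1}\mathbf V\mathbf U^{-1}$. This limit is positive definite by Lemma 4.6, and (ii) follows. □

*The proof of Theorem 2.5.* By Lemma 4.1(iv), the functions defining $\kappa_n$ and $\bar\kappa$ are continuous and strictly decreasing, and they change sign. So both roots exist and are unique, and $\kappa_n-\log a\to\bar\kappa$. Put

$$\phi_n=\psi_2(\log|a\,\cdot|-\kappa_n),\qquad G_n=E\psi_2'(\log|a\xi_0|-\kappa_n).$$

Then $\phi_n$ satisfies the hypotheses of Lemma 4.6, and $G_n\to G:=E\psi_2'(\log|\bar\xi_0|-\bar\kappa)>0$.

Let $\theta=\theta(g_n)+N^{-1/2}t$, $e_i=\log|D_i|-\theta^\top z_i$ and $y_i=g_n(R_i)-\theta^\top z_i$. Then $y_i$ has the form on the right of (4.12), with the bounded coefficient $\beta_n=\sqrt Nh^{q+1}g_n^{(q+1)}(x_0)/(q+1)!$.

As a function of $D_i/a$, the score $\psi_2(e_i)$ is even and is constant near zero and near infinity. It is bounded in $C_b^2$, uniformly over $|u_i|\le1$. Put $v_i=1\{\varrho_i<\delta\}(\log\sigma(X_{t_i})-\log\sigma(R_i))$. On $\{I_i=1\}$, Lemma 4.3(ii) and Taylor's formula give

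$$E_i\psi_2(e_i)=G_n(y_i+v_i)+O(a^p+y_i^2+\varrho_i^2).$$

The errors are negligible by (4.2) and Lemma 4.5(ii). By Lemma 4.5(iii), $\sum w_iz_iv_i=o_P(\sqrt N)$. By (4.1) and (4.11), the sum of the conditionally centred variables $w_iz_i(\psi_2(e_i)-\phi_n(\xi_i))$ is $o_P(\sqrt N)$. Hence

$$\frac1{\sqrt N}\sum w_iz_i\psi_2(e_i)=\frac1{\sqrt N}\sum w_iz_i\phi_n(\xi_i)+\ell G(\beta_n\mathbf A-\mathbf Ut)+o_P(1).$$

Lemmas 4.6 and 4.7 now give solvability, (i) and (iii). As in Step 4 above, $\hat{\mathbf J}/N\xrightarrow{P}\ell G\mathbf U$ and $\hat{\mathbf S}/N\xrightarrow{P}\ell G^2\tau_2\mathbf V$, with $\tau_2>0$. This gives (ii). □

*The proof of Corollary 2.6.* Each position enters a bounded number of summands in (2.3), (2.4), $\hat{\mathbf J}$, $\hat{\mathbf S}$ and the weighted empirical law of the $|D_i|$. These summands are bounded uniformly in the data and the parameters. So the normalized estimating functions, $\hat{\mathbf J}/N$ and $\hat{\mathbf S}/N$ change by $o(1)$, uniformly in the parameters. The weighted empirical law changes by $o_P(1)$ under $P^*$. All the expansions above persist, and Lemma 4.7 still applies. □

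*The proof of Theorem 2.7.* Let $P_t(x,y;w)$ be the transition density of $(X,Y)$ under the drift $\mu$. Its Fourier transform in $w$ is

$$\exp\Big(ixl_t(v)+iyv_2-\int_0^t\varphi(l_s(v))\,ds\Big),\qquad l_s(v)=v_1e^{-\beta s}+v_2\int_0^se^{-\beta u}du.$$

Hence $P_t$ is $C^1$ in $t>0$, is smooth in $(x,y)$, and solves the backward equation. The density and its spatial derivatives are bounded, locally uniformly in $t>0$. We first show that, for small $t$,

$$\int\frac{(\partial_xP_t)^2}{P_t}\,dw\le\frac C{a(t)^2}. \tag{4.16}$$

Divide the two coordinates by $a(t)$ and $ta(t)$, and discard the jumps larger than $a(t)$. The remaining noise has exponent $\int_0^1\varphi_t(l_{tu}(v_1,v_2/t))\,du$. As $t\to0$, the argument of $\varphi_t$ is $v_1+v_2u+o(|v|)$, uniformly in $u$. By Lemma 4.1(ii), the exponent is at least $c|v|^\alpha-C$, and its derivatives have uniform polynomial bounds. So the density $\varpi$ of this noise stays in a bounded subset of the Schwartz space.

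Taylor's formula and $\varpi\ge0$ give Glaeser's inequality

$$|\nabla\varpi(w)|^2\le C\varpi(w)\Big(\varpi(w)+\sup_{|w'-w|\le1}|\nabla^2\varpi(w')|\Big).$$

Thus $\varpi$ has uniformly bounded Fisher information for shifts. Adding back the independent large jumps does not increase it. A change of $x$ shifts the normalized vector at speed at most $C/a(t)$, and (4.16) follows.

Now start the perturbed process $(X^g,Y^g)$ at $(x,y)$. Let $\epsilon(x)$ be the probability that $X^g$ meets $B_h$ during $[0,\Delta]$. This probability does not depend on $g$, because the paths agree until they meet $B_h$. For $s<\Delta$ put $f_s(w)=EP_{\Delta-s}(X_s^g,Y_s^g;w)$. Itô's formula and the backward equation give

$$\partial_sf_s(w)=E\big[g(X_s^g)\,\partial_xP_{\Delta-s}(X_s^g,Y_s^g;w)\big].$$

By the Cauchy–Schwarz inequality and (4.16),

$$\int\frac{(\partial_sf_s)^2}{f_s}\,dw\le\frac{C\|g\|_\infty^2\,\epsilon(x)}{a(\Delta-s)^2}.$$

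Integrating in $s$ and using Lemma 4.1(i), we obtain

$$\big\|\sqrt{f_s}-\sqrt{f_0}\big\|_2\le C\|g\|_\infty\sqrt{\epsilon(x)}\int_0^\Delta\frac{dt}{a(t)}\le C\|g\|_\infty\sqrt{\epsilon(x)}\,\frac\Delta a.$$

As $s\uparrow\Delta$, the law with density $f_s$ converges weakly to the perturbed transition law. The Hellinger distance is weakly lower semicontinuous. So the same bound holds for the Hellinger distance $\mathfrak h(x)$ between the two one-step transition laws.

For two Markov chains with the same initial law, the total variation distance is at most $C(E\sum_i\mathfrak h_i^2)^{1/2}$. Here $\mathfrak h_i$ is the Hellinger distance between the transition laws at the $i$th state, and the expectation is under either chain [9, Theorem V.4.21].

The first assertion of Lemma 4.5(i) uses only (A1), (A2), $\inf T>0$ and the first sentence of (A5), with any $p\in(1,\alpha)$. It gives $E\sum\epsilon(X_{t_i})\le CN$. Therefore

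$$\|P_n^g-P_n^0\|_{TV}\le C\|g\|_\infty\sqrt N\,\Delta/a=C\|g\|_\infty/r_n.\qquad\square$$

*The proof of Proposition 3.1.* Here $a=\sqrt\Delta$, and $\sqrt N=o(Na)$ because $Th\to\infty$. Repeat the proof of Theorem 2.4 with $\theta=\theta(\mu)+t$ and with the normalization $(Na)^{-1}$. Now $y_i=a(-t^\top z_i+o(1))$. By (4.4), the right side of (4.13) gains the term

$$a\sigma_0\sigma'(x_0)E[\phi'(\sigma_0\xi)\eta]+O(a(h+\varrho_i)).$$

All errors and all conditionally centred sums are $o(Na)$ in $L^1$. With $\mathbf e=(1,0,\dots,0)^\top$, we get

$$\frac1{Na}\sum w_iz_i\phi(e_i)\longrightarrow\ell\,\mathbf U\Big(\sigma_0\sigma'(x_0)E[\phi'(\sigma_0\xi)\eta]\,\mathbf e-E\phi'(\sigma_0\xi)\,t\Big)$$

in $L^1$, uniformly over odd $\phi$ in bounded subsets of $C_b^2$. Step 2 and Lemma 4.7 apply as before. The limiting error of the first coordinate is therefore

$$\sigma_0\sigma'(x_0)\,\frac{E[\psi_1'(\xi/\mathfrak m)\eta]}{E\psi_1'(\xi/\mathfrak m)}.$$

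For a single tent, $\xi=\sqrt{2/3}\,\mathcal N$ and $\iint_{s<u}k(u)^2k(s)\,ds\,du=1/3$. Formula (4.5) becomes $E[\eta e^{iv\xi}]=-\frac13v^2Ee^{iv\xi}$. This is equivalent to $E[\eta\mid\xi]=(\mathcal N^2-1)/2$, which gives the stated limit. □
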